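# Lazy Penalty Methods for Bilevel Reinforcement Learning: The Optimal Dependence on the Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalty methods for bilevel reinforcement learning (RL) replace the follower's optimality constraint by a Bellman gap with weight $\lambda$. For a general strongly convex regularizer, the best known guarantee is $\tilde O(\lambda\varepsilon^{-2})$ follower updates to reach an $\varepsilon$-stationary point. We give a single-loop method, *PBRL-Lazy*, that needs
$$O\big(\varepsilon^{-2}+\sqrt\lambda\,\varepsilon^{-3/2}\big)$$
follower updates under weaker assumptions. At $\lambda=1/\varepsilon$ this lowers $\tilde O(\varepsilon^{-3})$ to the optimal $O(\varepsilon^{-2})$. The remaining work is $O(\lambda\varepsilon^{-2})$ projected-gradient steps that do not access the environment. We also prove that both counts have optimal exponents among randomized polynomial-time methods that use the regularizer as a black box.

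## 1 Introduction

In bilevel RL a leader selects the parameter $x$ of a Markov decision process (MDP), a follower answers with an optimal policy $y$, and the leader pays $f(x,y)$. Reward shaping, incentive design and learning from human feedback all have this form.

Shen, Yang and Chen [2] proposed minimizing $F_\lambda=f+\lambda p_{\rm bel}$, where the Bellman penalty $p_{\rm bel}$ vanishes exactly at the best response. Their method solves the follower's problem at every step. The method PBRL-SL [1] uses one policy update per step instead. Theorem 1 of [1] states that it reaches $\varepsilon$-stationarity after $\tilde O(\lambda\varepsilon^{-2})$ steps, each of which evaluates a policy in the MDP.

The factor $\lambda$ is costly, because placing the policy within $O(\varepsilon)$ of the best response takes $\lambda\asymp1/\varepsilon$. Known ways of removing it rely on $\min_yF_\lambda(x,y)$ being smooth uniformly in $\lambda$. This fails even for a quadratic regularizer with two actions.

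We ask how often the environment really has to be consulted, and we determine the answer up to a factor $\varepsilon^{o(1)}$.

| | Environment queries | At $\lambda=1/\varepsilon$ |
|---|---|---|
| PBRL [2], PBRL-SL [1] | $\tilde O(\lambda\varepsilon^{-2})$ | $\tilde O(\varepsilon^{-3})$ |
| Theorem 1 | $O(\varepsilon^{-2}+\sqrt\lambda\,\varepsilon^{-3/2})$ | $O(\varepsilon^{-2})$ |
| Theorem 2 (lower bound) | $\Omega(\varepsilon^{-2}+(\sqrt\lambda\,\varepsilon^{-3/2})^{1-o(1)})$ | $\Omega(\varepsilon^{-2})$ |

Our method stores a linearization of the follower's $Q$-function and renews it only after the leader has traveled a set distance. It still takes $O(\lambda\varepsilon^{-2})$ steps on the stored model. Theorem 2 shows that this exponent cannot be improved either.

## 2 Related Works

**Penalty-based bilevel RL.** The closest works are [1, 2], which build on [3]. The penalty and its gradient formula come from [2], and following the best response with one policy update is the idea of [1]. Our proofs do not use the analysis of [1]. Recent stochastic methods [5, 6] concern sample complexity, whereas we work with exact evaluations, as [1] does.

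**Rates that do not depend on the penalty.** Yang, Gao and Yuan [4] obtain an $O(\varepsilon^{-2})$ hyper-gradient rate for entropy regularization, fixed transitions and unconstrained $x$. Chen, Ma and Zhang [7] showed that eliminating $y$ gives smoothness independent of $\lambda$ for unconstrained, strongly convex lower levels with Lipschitz Hessians. Jiang et al. [8] pursue this for constrained lower levels under regularity conditions. Under the assumptions of [1] no such smoothness bound holds (Section 3.3). For linear inequality constraints, Kornowski et al. [9] instead target Goldstein stationarity of the hyper-objective.

**Techniques we borrow.** Linearizing the inner map of a composition is the prox-linear idea [10]. Skipping an expensive oracle is the principle of gradient sliding [11], and the exponent $3/2$ arises as it does in cubic regularization [12]. The quadratic accuracy of a greedy policy reflects the view of policy iteration as Newton's method [13]. Our lower bound uses random hidden directions [15], the concealed cone of Kornowski and Shamir [16], and a hidden descent path in the spirit of [17]. What we add there is a multiscale chain of cones with bounded Lipschitz constant, locked by keys stored in the reward, and its realization as a regularized MDP.

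## 3 Methodology

### 3.1 Preliminaries and Notation

Let $\mathcal M_\tau(x)=(\mathcal S,\mathcal A,r_x,P_x,\tau h)$, $x\in X$, be a finite MDP with discount $\gamma\in[0,1)$ and $\tau>0$. Policies lie in $Y=\Delta(\mathcal A)^{\mathcal S}\subset\mathbb R^n$, where $n=|\mathcal S||\mathcal A|$. Each $h_s$ is continuous and 1-strongly convex on $\Delta(\mathcal A)$ and equals $+\infty$ elsewhere. Norms are Euclidean or operator norms.

Write $Q^\pi(x)\in\mathbb R^n$ for the regularized $Q$-function of $\pi$ and $J^\pi(x)$ for its Jacobian in $x$. Fix a state distribution $\rho$ with $\rho_{\min}>0$, and let $D$ multiply block $s$ by $\rho_s$. Define
$$H_s(q)=\max_{y\in\Delta(\mathcal A)}\{\langle y,q\rangle-\tau h_s(y)\},$$
and let $\sigma_s(q)$ be the maximizer. The greedy map $\sigma$ applies $\sigma_s$ to each block.

We count two operations.

- An *environment query* returns $(Q^\pi(x),J^\pi(x))$ for one pair $(x,\pi)$, or $\nabla f$ at one point. In the lower bounds it may also return $r$, $P$, $f$ and all their derivatives at that point.
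- A *regularizer call* returns $(H_s(q_s),\sigma_s(q_s))_s$ for one $q$.

### 3.2 The Bellman penalty: self-contained recap

**Fact 1** (Regularized Bellman operators [14]). *The map $\sigma_s=\nabla H_s$ is $1/\tau$-Lipschitz. The operators*
$$\mathcal T^\pi Q=r_x+\gamma P_x\big(\langle\pi_s,Q_s\rangle-\tau h_s(\pi_s)\big)_s,\qquad \mathcal TQ=r_x+\gamma P_x\big(H_s(Q_s)\big)_s$$
*are monotone $\gamma$-contractions in $\|\cdot\|_\infty$. Their fixed points are $Q^\pi(x)$ and $Q^\star(x)=\max_\pi Q^\pi(x)$. The optimal policy is $\pi^\star(x)=\sigma(Q^\star(x))$.*

In this notation the penalty of [2] is
$$p_{\rm bel}(x,y)=\sum_s\rho_s\big[H_s(Q_s^\star(x))-\langle y_s,Q_s^\star(x)\rangle+\tau h_s(y_s)\big].$$
Lemma 1 shows that $Q^\star$ has Jacobian $J^\star(x)=J^{\pi^\star(x)}(x)$. The subdifferential of $F_\lambda$ on $X\times Y$ is therefore
$$\nabla f(x,y)+\Big(\lambda J^\star(x)^\top D(\pi^\star(x)-y)+N_X(x),\ \ \lambda D\big(\tau\partial h(y)-Q^\star(x)\big)\Big),\tag{1}$$
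where $N_X$ is the normal cone. We call $(x,y)$ *$\varepsilon$-stationary* if this set contains a vector of norm at most $\varepsilon$.

When $F_\lambda$ is $L_\lambda$-smooth, as in [1], this implies $\|G_\lambda(x,y)\|\le\varepsilon$ for the projected-gradient mapping with any stepsize, because projection is nonexpansive. Conversely, if $\|G_\lambda\|\le\varepsilon$ for a stepsize at most $1/L_\lambda$, then the projected point is $2\varepsilon$-stationary and lies within $\varepsilon/L_\lambda$.

The lower bounds use two further facts.

**Fact 2** ([15, Theorem 2], case $p=1$). *Every randomized method needs $\Omega(\varepsilon^{-2})$ queries to find $\|\nabla f_0(x)\|\le\varepsilon$ with probability $2/3$, in the worst case over dimensions and 1-smooth $f_0$ with $f_0(0)-\inf f_0\le1$. This holds even if queries return all derivatives.*

**Fact 3** (Spherical caps). *A uniformly random unit vector in $\mathbb R^N$ lies in a given ball of radius $1/2$ with probability at most $e^{-N/4}$.*

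Indeed, such a ball meets the sphere inside a cap at height $\sqrt3/2$, whose measure is at most $e^{-3N/8}$ [18, Lemma 2.2].

### 3.3 Why the factor $\lambda$ is hard to remove: intuition first

Put $\Phi(x)=\min_yF_\lambda(x,y)$. Take one state, $h(y)=\|y\|^2/2$, $r_x=(2x-1,0)$ and $f=y_1$. Then $\Phi'(x)=\min\{1,2\lambda x_+\}$ near zero, so $\Phi$ has curvature $2\lambda$.

This curvature comes from the regularizer, while $Q^\star$ has curvature $O(1)$. One policy evaluation predicts $Q^\star$ to accuracy $O(R^2)$ on a ball of radius $R$. We will show that it then predicts the values of $\Phi$ to accuracy $O(R^2)$ and stationarity to accuracy $O(R+\lambda R^2)$. It thus stays useful over a distance $\min\{\varepsilon,\sqrt{\varepsilon/\lambda}\}$, whereas a gradient step may cover only $\varepsilon/\lambda$.

### 3.4 The PBRL-Lazy algorithm

For $u,q\in\mathbb R^n$ define
$$\sigma^u(q)=\sigma(q-\lambda^{-1}D^{-1}u),\qquad\psi_u(q)=\lambda\sum_s\rho_s\Big[H_s(q_s)-H_s\Big(q_s-\frac{u_s}{\lambda\rho_s}\Big)\Big].$$
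By the definition of $H_s$,
$$\psi_u(q)=\min_{y\in Y}\Big\{\langle u,y\rangle+\lambda\sum_s\rho_s\big[H_s(q_s)-\langle y_s,q_s\rangle+\tau h_s(y_s)\big]\Big\},\tag{2}$$
with minimizer $\sigma^u(q)$. Moreover,
$$\nabla\psi_u(q)=\lambda D\big(\sigma(q)-\sigma^u(q)\big),\qquad y=\sigma^u(q)\iff-u\in\lambda D(\tau\partial h(y)-q).\tag{3}$$

The data of the $k$-th refresh define $\hat Q_k(x)=Q_k+J_k(x-x_k)$ and the model
$$m_k(x)=f(x_k,y_k)+\langle g_k,x-x_k\rangle-\langle u_k,y_k\rangle+\psi_{u_k}(\hat Q_k(x)).$$
Its gradient $g_k+J_k^\top\nabla\psi_{u_k}(\hat Q_k(x))$ costs two regularizer calls.

**Algorithm 1** (PBRL-Lazy)

1. **Input:** $x_1\in X$, radius $R$, stepsize $\alpha$, warm start $(Q_0,y_0,u_0)$. Set $x=x_0=x_1$, $k=0$ and travel budget $\varrho=0$.
2. **Repeat:**
   - *Refresh, only if $\varrho=0$.* Increase $k$ by one, set $x_k=x$ and $\varrho=R$, and compute
   $$\pi_k=\sigma(Q_{k-1}),\qquad Q_k=Q^{\pi_k}(x_k),\qquad J_k=J^{\pi_k}(x_k),$$
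   $$y_k=\sigma^{u_{k-1}}(Q_k),\qquad(g_k,u_k)=\nabla f(x_k,y_k).$$
   - *Step.* Let $x^+=\mathrm{Proj}_X(x-\alpha\nabla m_k(x))$. If $\|x^+-x\|\le\alpha\varepsilon/4$, set $\hat x=x^+$ and leave the loop.
   - *Move.* Move $x$ toward $x^+$ by the distance $\min\{\|x^+-x\|,\varrho\}$, and subtract this distance from $\varrho$.
3. **Output:** starting from $\tilde Q=\hat Q_k(\hat x)$, apply $\tilde Q\leftarrow Q^{\sigma(\tilde Q)}(\hat x)$ a total of $\lceil\log_2\log_2(2\lambda)\rceil$ times. Return $\hat x$ and $\hat y=\sigma^{u_k}(\tilde Q)$.

The warm start is obtained by repeating the refresh $O(\log(1/R))$ times at $x_1$ without moving.

### 3.5 Assumptions

**Assumption 3.1** (Follower). *The set $X$ is closed and convex. On $X\times Y$,*
$$\|J^\pi(x)\|\le B,\qquad\|J^\pi(x)-J^{\pi'}(x')\|\le L_Q\big(\|x-x'\|+\|\pi-\pi'\|\big).$$

**Assumption 3.2** (Leader). *On $X\times Y$, the loss $f$ is $L_f$-smooth and bounded below, and $\|\nabla_yf\|\le G$.*

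Both follow from the assumptions of [1], where compactness supplies $B$ and $G$. We do not need irreducibility, bounded $X$, or smoothness of $p_{\rm bel}$.

Define the following constants, none of which depends on $\lambda$ or $\varepsilon$:
$$\kappa=\frac{\gamma\sqrt n}{2\tau(1-\gamma)},\quad c_1=2L_Q+\kappa(1+3B)^2,\quad c_2=L_Q\Big(2+\frac{1+3B}\tau\Big),\quad c_3=6+\frac{4B}\tau,$$
$$M=(1+B+G+L_f)(1+\tau^{-1})(1+c_1+c_2+c_3^2),$$
$$\lambda_0=\max\Big\{1,\frac{2c_3L_f}{\tau\rho_{\min}}\Big\},\qquad\Delta_f=f(x_1,\pi^\star(x_1))-\inf_{X\times Y}f.$$

### 3.6 Main results

In this subsection Assumptions 3.1–3.2 hold, $\lambda\ge\lambda_0$ and $MR\le1/2$.

**Lemma 1** (Greedy policies). *For every $x\in X$, $q\in\mathbb R^n$ and $\pi\in Y$,*
$$\|Q^{\sigma(q)}(x)-Q^\star(x)\|\le\kappa\|q-Q^\star(x)\|^2,\qquad\|Q^{\sigma(Q^\pi)}-Q^\star\|_\infty\le\gamma\|Q^\pi-Q^\star\|_\infty.$$
*Also, $Q^\star$ is differentiable relative to $X$ with Jacobian $J^\star$, so it is $B$-Lipschitz.*

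*Proof.* Let $\pi=\sigma(q)$. Contraction gives $\|Q^\star-Q^\pi\|_\infty\le\|\mathcal TQ^\star-\mathcal T^\pi Q^\star\|_\infty/(1-\gamma)$. The difference on the right is $\gamma P_x$ applied to the vector with entries
$$H_s(Q_s^\star)-H_s(q_s)-\langle\nabla H_s(q_s),Q_s^\star-q_s\rangle\in\big[0,\ \|Q^\star_s-q_s\|^2/(2\tau)\big].$$
This proves the first bound.

For $\pi'=\sigma(Q^\pi)$ we have $\mathcal T^{\pi'}Q^\pi=\mathcal TQ^\pi\ge Q^\pi$. Monotonicity gives $\mathcal TQ^\pi\le Q^{\pi'}\le Q^\star$, which proves the second bound.

Each entry of $Q^\star$ is a maximum of $B$-Lipschitz functions. The first bound at $x'$, with $q=Q^\star(x)$, then gives $Q^\star(x')=Q^{\pi^\star(x)}(x')+O(\|x'-x\|^2)$. This identifies the Jacobian. □

**Lemma 2** (Eliminating the policy). *We have $\|\nabla\psi_u(q)-\nabla\psi_{u'}(q)\|\le\|u-u'\|/\tau$. In particular $\psi_u$ is $\|u\|/\tau$-Lipschitz. Its gradient is $2\lambda/\tau$-Lipschitz.*

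*The minimizer $y^\lambda(x)$ of $F_\lambda(x,\cdot)$ is unique and $C_y$-Lipschitz, where $C_y=1+2B/\tau$. If $u=\nabla_yf(x',y')$, then*
$$\|\sigma^u(q)-y^\lambda(x)\|\le\frac{\|q-Q^\star(x)\|}\tau+\frac{\|(x',y')-(x,y^\lambda(x))\|}{2c_3}.\tag{4}$$

*Proof.* The claims on $\psi_u$ follow by applying Fact 1 to each block of (3), using $\psi_0=0$.

Since $\lambda\tau\rho_{\min}>L_f$, the function $F_\lambda(x,\cdot)$ is strongly convex. By (3), its minimizer equals $\sigma^{u^\lambda}(Q^\star(x))$ with $u^\lambda=\nabla_yf(x,y^\lambda(x))$. Now (4) follows from Fact 1 and $L_f/(\lambda\tau\rho_{\min})\le1/(2c_3)$. Taking $y'=y^\lambda(x')$ and $q=Q^\star(x')$ in (4) and rearranging gives the constant $C_y$. □

Note that $c_3=4+2C_y$. We say that refresh $k$ is *accurate* if
$$\|Q_k-Q^\star(x_k)\|\le R\quad\text{and}\quad\|y_k-y^\lambda(x_k)\|\le R.$$

**Lemma 3** (Tracking and model error). *If refresh $k-1$ is accurate, then so is refresh $k$. Moreover, for all $x\in X$ with $\|x-x_k\|\le2R$,*
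$$\|\hat Q_k(x)-Q^\star(x)\|\le c_1R^2,\qquad\|J_k-J^\star(x)\|\le c_2R,\tag{5}$$
$$\|(x,\sigma^{u_k}(Q^\star(x)))-(x_k,y_k)\|\le c_3R,\qquad|m_k(x)-\Phi(x)|\le MR^2.\tag{6}$$

*Proof.* We have $\|x-x_{k-1}\|\le3R$, so $\|Q_{k-1}-Q^\star(x)\|\le(1+3B)R$. Hence
$$\|Q^{\pi_k}(x)-Q^\star(x)\|\le\kappa(1+3B)^2R^2,\qquad\|\pi_k-\pi^\star(x)\|\le(1+3B)R/\tau.$$
Taylor's theorem gives $\|\hat Q_k(x)-Q^{\pi_k}(x)\|\le2L_QR^2$. With Assumption 3.1, this proves (5).

At $x=x_k$, (5) gives $\|Q_k-Q^\star(x_k)\|\le c_1R^2\le R$. The point $(x_{k-1},y_{k-1})$ is within $(2+C_y)R\le c_3R$ of $(x_k,y^\lambda(x_k))$. So (4) gives $\|y_k-y^\lambda(x_k)\|\le c_1R^2/\tau+R/2\le R$, and refresh $k$ is accurate.

It follows that $(x,y^\lambda(x))$ is within $(3+2C_y)R$ of $(x_k,y_k)$. By (4), $y'=\sigma^{u_k}(Q^\star(x))$ is within $R/2$ of $y^\lambda(x)$. Thus both $(x,y')$ and $(x,y^\lambda(x))$ are within $c_3R$ of $(x_k,y_k)$.

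Let $m^\star$ be $m_k(x)$ with $\hat Q_k(x)$ replaced by $Q^\star(x)$. Lemma 2 gives $|m_k(x)-m^\star|\le Gc_1R^2/\tau$. By (2), $m^\star$ is the minimum of $F_\lambda(x,\cdot)$ after $f$ is linearized at $(x_k,y_k)$, and it is attained at $y'$. The linearization error is at most $L_fc_3^2R^2/2$ at both minimizers $y'$ and $y^\lambda(x)$. Hence $|m^\star-\Phi(x)|\le L_fc_3^2R^2/2$, which proves (6). □

Let $L_\psi$ be any Lipschitz constant of $\nabla\psi_u$ that is valid for all $\|u\|\le G$. By Lemma 2, $L_\psi=2\lambda/\tau$ always qualifies.

**Lemma 4** (Stopping certificate). *Suppose the warm start is accurate and $\|\hat x-x_k\|\le2R$. Then $(\hat x,\hat y)$ is $\varepsilon'$-stationary with*
$$\varepsilon'=\mathrm{dist}\big(0,\nabla m_k(\hat x)+N_X(\hat x)\big)+MR+ML_\psi R^2.$$

*Proof.* Evaluate $Q^\star$ and $J^\star$ at $\hat x$. The output stage starts with error at most $c_1R^2\le R$, and $\kappa R\le1/2$. By Lemma 1, the error after $i$ updates is at most $2^{1-2^i}R$. So $\|\tilde Q-Q^\star\|\le R/\lambda$ at the end. With $y'=\sigma^{u_k}(Q^\star)$, we get $\|\hat y-y'\|\le R/(\lambda\tau)$.

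By (3), the set (1) contains the following vector plus any element of $N_X(\hat x)\times\{0\}$:
$$\nabla f(\hat x,\hat y)+\Big(J^{\star\top}\nabla\psi_{u_k}(Q^\star)+\lambda J^{\star\top}D(y'-\hat y),\ \ -u_k+\lambda D(\tilde Q-Q^\star)\Big).$$
We compare it with $(\nabla m_k(\hat x),0)$. By (5), (6) and Lemma 2,
$$\|\nabla f(\hat x,\hat y)-(g_k,u_k)\|\le L_f(c_3+1/\tau)R,$$
$$\|J^{\star\top}\nabla\psi_{u_k}(Q^\star)-J_k^\top\nabla\psi_{u_k}(\hat Q_k(\hat x))\|\le c_2GR/\tau+BL_\psi c_1R^2.$$
The two terms with an explicit factor $\lambda$ have norms at most $BR/\tau$ and $R$. The four errors sum to at most $MR+ML_\psi R^2$. □

**Theorem 1** (Lazy single-loop convergence). *Under Assumptions 3.1–3.2, let $\lambda\ge\lambda_0$ and $\varepsilon\in(0,1]$, and choose*
$$R=\min\Big\{\frac\varepsilon{32M},\sqrt{\frac\varepsilon{32ML_\psi}}\Big\},\qquad\alpha=\min\Big\{\frac1{L_\psi B^2},\frac{4R}\varepsilon\Big\}.$$
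*Then Algorithm 1 returns an $\varepsilon$-stationary point of $F_\lambda$. Its loop makes at most*
$$1+512\,M\Delta_f\,\varepsilon^{-2}+91\sqrt{ML_\psi}\,\Delta_f\,\varepsilon^{-3/2}$$
*refreshes and at most $(1+128\Delta_f\varepsilon^{-2})/\alpha$ steps. With $L_\psi=2\lambda/\tau$, the whole run uses*
$$O\big(\varepsilon^{-2}+\sqrt\lambda\,\varepsilon^{-3/2}\big)\ \text{follower updates and environment queries,}$$
*and $O(\lambda\varepsilon^{-2})$ regularizer calls and projections.*

*Proof.* **Warm start.** With $x$ fixed, the error in $Q$ decays geometrically by Lemma 1. By (4), each error in $y$ is at most half the previous one plus $1/\tau$ times the error in $Q$. So $O(\log(1/R))$ refreshes give an accurate start, and Lemma 3 applies to every later refresh.

**Descent.** The model $m_k$ is $1/\alpha$-smooth. In a step that does not stop, $v=x^+-x$ satisfies $\|v\|>\alpha\varepsilon/4$ and $\langle\nabla m_k(x),v\rangle\le-\|v\|^2/\alpha$. For $t\in[0,1]$ this gives
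$$m_k(x+tv)\le m_k(x)-\frac{t\|v\|^2}{2\alpha}\le m_k(x)-\frac\varepsilon8\|tv\|.$$
The path from $x_k$ to $x_{k+1}$ has length $R$. By (6),
$$\Phi(x_{k+1})\le\Phi(x_k)-\frac{\varepsilon R}8+2MR^2\le\Phi(x_k)-\frac{\varepsilon R}{16}.$$
Since $\Phi(x_1)-\inf\Phi\le\Delta_f$, there are at most $1+16\Delta_f/(\varepsilon R)$ refreshes.

Among the steps that follow one refresh, all but the last move farther than $\alpha\varepsilon/4$. There are therefore at most $1+4R/(\alpha\varepsilon)\le8R/(\alpha\varepsilon)$ of them. Multiplying the two counts gives the bound on steps. The totals follow because $1/\alpha=O(1+L_\psi)$ and the warm start and output stage have logarithmic cost.

**Output.** We have $\|\hat x-x_k\|\le R+\alpha\varepsilon/4\le2R$. The projection gives $(x-\hat x)/\alpha-\nabla m_k(x)\in N_X(\hat x)$, so
$$\mathrm{dist}\big(0,\nabla m_k(\hat x)+N_X(\hat x)\big)\le2\|\hat x-x\|/\alpha\le\varepsilon/2.$$
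Lemma 4 now gives $\varepsilon'\le\varepsilon/2+\varepsilon/16$. □

**Remark 3.1** (Entropy). Block $s$ of $\nabla\psi_u(q)$ equals $\int_0^1\nabla\sigma_s(q_s-tu_s/(\lambda\rho_s))u_s\,dt$ when $\sigma_s$ is smooth. For negative entropy, $\nabla\sigma_s$ is $2/\tau^2$-Lipschitz, so we may take $L_\psi=2G/\tau^2$. Every count in Theorem 1 then becomes $O(\varepsilon^{-2}+\log\log\lambda)$. This is the uniform smoothness phenomenon of [7].

### 3.7 Matching lower bounds

We construct a Lipschitz function whose only stationary region lies at the end of a hidden path. We then turn it into a regularizer.

**Parameters.** Fix $C\ge1$ and $\theta\in(0,1)$. Let $\varepsilon$ be small and $1\le\lambda\le\varepsilon^{-C}$. Constants may depend on $C$ and $\theta$, and $\lesssim$ also hides powers of $\log(1/\varepsilon)$. Choose an integer $\mu\ge2$ with $\log\mu/\log(6400\mu)\ge1-\theta/2$, and put
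$$\Lambda=10^8\mu,\quad b=200\Lambda,\quad\eta=\varepsilon^{1-\theta/3},\quad\delta=\eta/\lambda,\quad N=\lceil(12C+20)\log(1/\varepsilon)\rceil.$$
Let $v_1,v_2,\dots$ be independent uniform unit vectors in $\mathbb R^N$. The construction has two versions.

- *Locked:* $\ell=\delta^{-1/2}$, and the keys $w_j$ are drawn independently and uniformly from the sphere of radius $4b$ in $\mathbb R^N$.
- *Open:* $\ell=2000b$, and all $w_j=0$.

In both versions $\ell\ge2000b$.

**Segments.** In a complete $\mu$-ary tree, give each node of height $k$ the length $(6400\mu)^k\ell$. The lengths in a subtree sum to at most twice the length of its root. Take the tallest tree whose root has length at most $1/(2\eta\delta)$.

List the lengths in preorder as $\ell_1,\dots,\ell_T$. Put $a_j=\ell_1+\dots+\ell_j$, $a_0=0$ and $\ell_0=\infty$. Then
$$a_T\le1/(\eta\delta),\qquad T\le\varepsilon^{-C-2},\qquad T=\Omega\big((\eta\delta\ell)^{-(1-\theta/2)}\big).\tag{7}$$
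For every $0\le j\le T$ and $\varrho>0$ there is an index $i\le j$ with
$$a_j-a_i\le6400\mu\varrho,\qquad\ell_i\ge1600(\varrho+a_j-a_i).\tag{8}$$

To see this, regard $0$ as the parent of the root. Let $i$ be the lowest ancestor of $j$, possibly $j$ itself, with $\ell_i\ge3200\varrho$. The nodes $i+1,\dots,j$ are descendants of $i$. If there are any, their lengths sum to at most $2\mu$ times the length of a child of $i$. That sum is at most $6400\mu\varrho$ and at most $\ell_i/3200$, which gives (8).

**Pieces.** Points are $p=(t,z,w)$, with $t\in\mathbb R$, $w\in\mathbb R^N$ and $z\in\mathbb R\mathbf e\oplus\mathbb R^N\oplus\mathbb R$. Here $\mathbf e$ is a unit vector, the $v_j$ lie in the middle summand, and $\zeta$ denotes the last coordinate of $z$. Define
$$t_j=\min\{t,a_j\},\qquad\xi_j=t_j-t_{j-1},\qquad\Gamma(t)=t\mathbf e+\frac1{50}\sum_{j=1}^T\xi_jv_j,\qquad d_j=\|z-\Gamma(t_j)\|.$$
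Thus $\|\dot\Gamma-\mathbf e\|\le1/50$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$, vanishes outside $(-2,2)$, and has $|\chi'|\le2$. Let $\phi_0=t-2t_0+10d_0$. For $j\ge1$ let
$$\phi_j=t-2t_j+10d_j+\Lambda\Big(d_j-100-\frac{\xi_j}{400}\Big)_++jb-K_j,$$
$$K_j=2b\,\chi\Big(\frac{32(t-a_{j-1})}\ell\Big)\,\chi\Big(\frac{2\|w-w_j\|}b\Big).$$
We call the term containing $\Lambda$ the *wall*. Note that $|\partial_tK_j|\le0.1$, and that $\phi_j$ depends only on $v_1,\dots,v_j$ and $w_j$.

**Smoothing.** The function $\phi=\min_{0\le j\le T}\phi_j$ is $O(1)$-Lipschitz, and $|\phi(0)|\le b$. Set
$$\tilde\phi(p)=\mathbb E\,\phi\big(p+\sqrt{1+\zeta^2/100}\;\Xi\big),$$
where $\Xi$ has a smooth product density supported in a cube inscribed in the unit ball. Placing one derivative on $\phi$ and the other on the density gives
$$\|\nabla\tilde\phi\|\lesssim1,\qquad\|\nabla^2\tilde\phi(p)\|\lesssim1/(1+|\zeta|).\tag{9}$$

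Finally, let $W(t)=\sum_jw_j\,\chi(8(t-a_{j-1})/\ell)$. Its terms have disjoint supports. Define
$$\Psi(t,z)=\tilde\phi(t,z,W(t))\quad\text{on}\quad Z=[-2,a_T]\times\{z:\zeta=0,\ \|z\|\le100a_T\}.$$

**Lemma 5** (Stationarity only at the end). *If $\mathrm{dist}(0,\nabla\Psi+N_Z)<1/4$ at $(t,z)\in Z$, then $t>a_T-1$ and $\|z-\Gamma(t)\|\le97$.*

*Proof.* Primes denote values at a point of the unit ball around $(t,z,W(t))$. If the first $\chi$-factor of $K_j$ is nonzero somewhere in this ball, then $W(t)=w_j$, and the second factor equals 1 throughout the ball. So $\phi$ does not depend on $w$ there. Hence $\nabla\Psi$ is an average of $(t,z)$-gradients of active pieces.

Suppose the conclusion fails. It suffices to find a feasible direction of norm at most 2 along which every active piece decreases at rate at least $1/2$, almost everywhere in the ball. Put $d=\|z-\Gamma(t)\|$. The vector $z'-\Gamma(t')$ differs from $z-\Gamma(t)$ by less than 3.

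*Case 1: $d\le97$ and $t\le a_T-1$.* Let $i$ be the least index with $a_i\ge t'$. For $j<i$ the term $K_j$ vanishes, so
$$\phi_j'-\phi_i'\ge2(t'-a_j)-1000-(i-j)b+K_i'.$$
If $t'-a_j\le\ell/32$, then $i=j+1$ and $K_i'=2b$. Otherwise $t'-a_j\ge(i-j)\ell/32$. In both situations the right side is positive. So every active piece has $t_j'=t'$ and zero wall. Its derivative along $(1,\mathbf e)$ is at most $-1+10/50+0.1<-1/2$, and this direction is feasible.

In the remaining cases $d>97$. Put $o=(z-\Gamma(t))/d$. Then $\|o'-o\|<0.07$.

*Case 2: $t>-2$ and $\langle o,\mathbf e\rangle\le-1/2$.* If $t'>a_j$, then $\partial_t\phi_j=1$. If $t'<a_j$, then $\partial_td_j=-\langle o',\dot\Gamma\rangle\ge0.4$. The wall is then nondecreasing in $t$, and $\partial_t\phi_j\ge-1+4-0.1$. Use the direction $(-1,0)$.

*Case 3: $\langle o,\mathbf e\rangle>-1/2$.* Write
$$z'-\Gamma(t_j')=d'o'+\int_{t_j'}^{t'}\dot\Gamma.$$
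The vector $o'$ and every value of $\dot\Gamma$ have inner product with $o+\mathbf e$ at least one third of their own norm. The same therefore holds for the sum. So every $d_j$ decreases at rate at least $1/3$ along $(0,-o-\mathbf e)$. This direction is feasible, because $\langle z,o+\mathbf e\rangle\ge d/2-4a_T>0$ when $\|z\|=100a_T$.

*Case 4: $t=-2$.* Here $t_j'=t'$ for all $j$. Every $d_j$ decreases at rate at least $0.9$ along $(0,-o)$, which is feasible for the same reason. □

We say that $p$ *touches* $j\ge1$ if at least one of the following holds:

- **(a)** $d_j<\xi_j/100$;
- **(b)** $d_j<4b$, $\ t\ge a_{j-1}-\ell/2$ and $\|w-w_j\|<2b$.

**Lemma 6** (Untouched pieces are invisible). *If $p$ touches no index $j\ge k$, where $k\ge1$, then replacing $\phi$ by $\min_{j<k}\phi_j$ leaves $\tilde\phi$ unchanged near $p$.*

*Proof.* Fix an untouched $j$ and a point $p'$ with $\|p'-p\|\le2+|\zeta|/10$. It suffices to show that $\phi_j(p')\ge\phi_i(p')$ for some $i<j$.

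Since $|\zeta|\le d_j$, we have $d_j'\ge0.7d_j-6$. Put $\bar d=d_j'+7$. Because (a) fails, $\xi_j'\le101d_j+2\le200\bar d$.

We also have $K_j'\le\bar d$. Indeed, if $d_j\ge4b$, then $\bar d\ge2b$. If $d_j<4b$, then $\|p'-p\|\le b$, and the failure of (b) forces $K_j'=0$.

Suppose first that $t'<a_{j-1}-\ell/2$. Then $\xi_j'=K_j'=0$ and $d_j'=d_{j-1}'$, so $i=j-1$ works.

Otherwise apply (8) to the index $j-1$ with $\varrho=300\bar d$. The resulting $i$ satisfies
$$t_j'-t_i'\le\xi_j'+a_{j-1}-a_i\le2\cdot10^6\mu\,\bar d.$$
If $i\ge1$, then $\xi_i'\ge\ell_i/2$, and
$$d_i'\le d_j'+2(t_j'-t_i')\le2(\varrho+a_{j-1}-a_i)\le\ell_i/800\le\xi_i'/400.$$
So piece $i$ has no wall at $p'$, as is also true for $i=0$. The wall of piece $j$ is at least $\Lambda(\bar d/2-107)$. Therefore
$$\phi_j'-\phi_i'\ge-22(t_j'-t_i')+\Lambda(\bar d/2-107)+b-K_j'\ge\bar d-K_j'\ge0.\qquad\square$$

**Lemma 7** (Realization as bilevel RL). *There is an instance with one state, $\gamma=0$, $\tau=1$, $|\mathcal A|=O(\log^2(1/\varepsilon))$, $X=\delta Z$, a fixed linear $f$, a smooth $h$, and $B,L_Q,G,\Delta_f\le1$, with the following properties.*

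1. *An environment query at $x=\delta(t,z)$ is determined by $W$ near $t$.*
2. *A regularizer call is determined by $\tilde\phi$ near one point, which is a fixed function of the call's argument.*
3. *If $(x',y')$ is $2\varepsilon$-stationary, $x\in X$ and $\|x-x'\|\le\varepsilon/\lambda$, then $(x/\delta,0)$ touches $T$.*

*Proof.* **Rescaling.** Let $\omega\in\mathbb R^{2N+2}$ and $\nu\in\mathbb R$. Let $V(\nu,\omega)$ be $\eta\delta$ times the value of $\tilde\phi$ at the point with $\zeta=\lambda\nu$ and remaining coordinates $\omega/\delta$. For $|\nu|\le2$ and $\|\omega\|_\infty=O(1/\eta)$, (9) gives
$$|V|,\ \|\nabla V\|\lesssim1,\qquad\|\nabla^2V\|\lesssim\lambda/(1+\lambda|\nu|).\tag{10}$$
For $x=\delta(t,z)\in X$, put $\omega(x)=\delta(t,z,W(t))$, omitting $\zeta$. Then $\|\omega(x)\|_\infty\le100/\eta$. The first two derivatives of $\omega(\cdot)$ are $O(1)$, because either $W=0$ or $\|W''\|=O(\ell^{-2})=O(\delta)$.

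**Folding.** We next map this large box into a small ball. Let $I=\lceil\log_2(10^4/\eta)\rceil$, and encode a real number $c$ as
$$E(c)=\big(\exp(\mathrm ic/2^k)\big)_{k=0}^I\in\mathbb C^{I+1}.$$
For $\beta\in\mathbb C^{I+1}$ define the smooth cutoff
$$\Theta(\beta)=\chi(100|\beta_I-1|)\prod_{k\le I}\chi\big(100(|\beta_k|^2-1)\big)\prod_{k<I}\chi\big(100|\beta_k-\beta_{k+1}^2|\big).$$
Near its support define
$$\Pi(\beta)=2^I\mathrm{Arg}\,\beta_I+\sum_{k<I}2^k\mathrm{Arg}(\beta_k/\beta_{k+1}^2).$$
The sum telescopes modulo $2\pi$, so $\Pi$ is a continuous branch of $\arg\beta_0$. Its first two derivatives are therefore $O(1)$, and $|\Pi|=O(1/\eta)$. For $|c|\le100/\eta$ we have $\Theta(E(c))=1$ and $\Pi(E(c))=c$.

Apply $E$ and $\Pi$ coordinatewise, and let $\Theta$ now denote the product of the cutoffs. Set
$$U(\nu,\beta)=(\nu+1/\lambda)\,\chi(\nu)\,\Theta(\beta)\,V(\nu,\Pi(\beta)),$$
extended by zero. It is supported in a ball of radius $\lesssim1$, in dimension $O(\log^2(1/\varepsilon))$. The factor $\nu+1/\lambda$ cancels the large Hessian in (10), so $\|\nabla^2U\|\lesssim1$.

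**The instance.** Identify the domain of $U$ isometrically with $\mathbf 1^\perp\subset\mathbb R^{\mathcal A}$, and write $q^\perp$ for the projection of $q$ onto it. Let $H^0$ be the conjugate of $\|y\|^2$ on the simplex. For $\|q^\perp\|\le2/|\mathcal A|$ it equals $\langle\mathbf 1,q\rangle/|\mathcal A|+\|q^\perp\|^2/4$ plus a constant.

For a sufficiently small, nonrandom $s$ with $1/s\lesssim1$, define
$$H(q)=H^0(q)+s^3U(q^\perp/s),\qquad r_x=s\,(0,E(\omega(x))),\qquad f(x,y)=\langle u,y\rangle,\quad u=s\,(1,0).$$
The perturbation is supported in $\|q^\perp\|\le1/|\mathcal A|$, and its Hessian has norm at most $1/4$. So $H$ is convex and 1-smooth.

Let $h$ be the conjugate of $H$. It is 1-strongly convex. Its domain is the simplex, since $H-H^0$ is bounded. It is 4-smooth there, since the Hessian of $H$ on $\mathbf 1^\perp$ is at least $1/4$ wherever $H$ differs from $H^0$. Small $s$ also gives $B,L_Q,G,\Delta_f\le1$. Since $Q^\pi(x)=r_x$, properties 1 and 2 hold.

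**Stationary points.** We have $r_x\perp u$ and $U(-1/\lambda,\cdot)=0$. Both $r_x$ and $r_x-u/\lambda$ lie in the region where $H^0$ is quadratic. Hence
$$\Phi(x)=\psi_u(r_x)=s^3\eta\delta\,\Psi(x/\delta)+\text{const}.$$
Let $(x',y')$ be $2\varepsilon$-stationary. By (1) and (3), $y'=\sigma^{u'}(r_{x'})$ for some $u'$ with $\|u'-u\|\le2\varepsilon$. The first claim of Lemma 2 then gives
$$\mathrm{dist}\big(0,\nabla\Phi(x')+N_X(x')\big)\le4\varepsilon<s^3\eta/4.$$
So Lemma 5 applies at $x'/\delta$. As $\|x-x'\|\le\delta$, the point $(x/\delta,0)$ has $d_T\le100$ and $\xi_T\ge\ell-2$. It therefore satisfies (a). □

**Theorem 2** (Both counts have optimal exponents). *Fix $C\ge1$ and $\theta\in(0,1)$. Let $\varepsilon$ be sufficiently small and $1\le\lambda\le\varepsilon^{-C}$. Consider a randomized method that accesses $h$ through regularizer calls. Suppose it returns an $\varepsilon$-stationary point with probability at least $2/3$ on every one-state instance with $\gamma=0$, $\tau=1$ and $B,L_Q,L_f,G,\Delta_f\le1$. Then, in the worst case:*

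*(i) If it makes at most $\varepsilon^{-C}$ regularizer calls, it makes*
$$\Omega\Big(\varepsilon^{-2}+\big(\sqrt\lambda\,\varepsilon^{-3/2}\big)^{1-\theta}\Big)$$
*environment queries.*

*(ii) It makes $\Omega\big((\lambda\varepsilon^{-2})^{1-\theta}\big)$ regularizer calls, even if environment queries are free.*

*Proof.* The term $\varepsilon^{-2}$ is Fact 2, with $r=0$, $f=f_0$ and unconstrained $x$. For the other bounds use Lemma 7. Identify each regularizer call with its point, and the output $x$ with $(x/\delta,0)$.

We first bound the chance of touching. Fix a point $p$, and condition on all random vectors but one. By Fact 3, each of the following has probability at most $e^{-N/4}$:

- condition (a) for $j$, over $v_j$, whose coefficient in $\Gamma(t_j)$ is $\xi_j/50$;
- condition (b) for $j\ge2$, over $v_{j-1}$, whose coefficient is at least $\ell/100\ge20b$ when $t\ge a_{j-1}-\ell/2$;
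- condition (b) for $j$, over $w_j$, in the locked version.

**(i)** Use the locked version, and suppose the method makes fewer than $T$ environment queries. For each $1\le k\le T$ define *run $k$* as follows. Use the same random seed, replace $\phi$ by $\min_{j<k}\phi_j$, and delete the $k$-th term of $W$.

Run $k$ does not depend on $w_k$ or on $v_k,\dots,v_T$. So each of its points touches a given $j\ge k$ with probability at most $2e^{-N/4}$. By a union bound, except with probability
$$2T^2(\varepsilon^{-C}+1)e^{-N/4}\le4\varepsilon,$$
no run $k$ touches any $j\ge k$. Assume this event.

Each environment query involves at most one term of $W$. So some term $k$ is never involved in the real run. We claim that the real run coincides with run $k$. Given equal histories, the two runs make the same next query. An environment query gets the same answer by the choice of $k$, and a regularizer call does so by Lemma 6.

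The real output therefore does not touch $T$, and by Lemma 7 it is not $\varepsilon$-stationary. Hence $T$ environment queries are necessary. Here $(\eta\delta\ell)^{-1}=\sqrt\lambda\,\eta^{-3/2}$, so (7) gives the claim.

**(ii)** Use the open version, in which the environment is not random. Suppose there are at most $T-2$ regularizer calls. Consider the run in which call $i$ is answered using $\min_{j\le i}\phi_j$.

Its $i$-th point depends only on the seed and on $v_1,\dots,v_{i-1}$. Except with probability $2T^2e^{-N/4}\le2\varepsilon$, for every $i$ this point touches no $j>i$. By Lemma 6 this run then equals the real run, and its output does not touch $T$. Here $(\eta\delta\ell)^{-1}=\Omega(\lambda\eta^{-2})$, so (7) gives the claim. □

**Remark 3.2** (The setting of [1]). The instances of Lemma 7 have compact $X$, an irreducible chain and a smooth penalty with $L_\lambda\ge\lambda$. By property 3 and Section 3.2, Theorem 2 also holds for the criterion $\|G_\lambda\|\le\varepsilon$ with stepsize at most $1/L_\lambda$. The dimensions of these instances are polylogarithmic. For large $C$, the cap in (i) thus covers every method whose running time is polynomial in $\lambda$, $1/\varepsilon$ and the dimensions.

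### 3.8 Intuition and geometry

Two lengths explain both theorems. With curvature $\lambda$, a slope of size $\varepsilon$ can turn within a distance $\varepsilon/\lambda$. The $Q$-function has bounded curvature, so it needs a distance $\sqrt{\varepsilon/\lambda}$ to leave its tangent by that much. A descent path can have length $1/\varepsilon$, and dividing by the two lengths gives $\lambda\varepsilon^{-2}$ and $\sqrt\lambda\,\varepsilon^{-3/2}$. In the locked instance, each departure from the tangent carries a key. Without the key, the end of the current segment looks like a local minimum.

## 4 Discussion: practice, benefits, and limitations

**Where laziness helps.** The gain is largest when evaluating a policy costs much more than multiplying by a stored matrix, for example when a simulator must be rebuilt for each $x$. A refresh stores the whole Jacobian $J_k$, whereas [1] uses only weighted averages of its rows. If the rows are obtained one at a time, a refresh costs $|\mathcal S||\mathcal A|$ gradient evaluations. This does not change the exponents of $\lambda$ and $\varepsilon$.

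**Choosing $\lambda$.** By (1) and (3), every $\varepsilon$-stationary point satisfies
$$\|y-\pi^\star(x)\|\le\frac{G+\varepsilon}{\lambda\tau\rho_{\min}}.$$
So $\lambda\asymp1/\varepsilon$ gives an $O(\varepsilon)$-accurate follower. Up to this value, raising the penalty does not increase the order of the environment cost.

**Limitations.** We assume exact evaluations, tabular policies and $\lambda\ge\lambda_0$, and we treat only the Bellman penalty. The dependence on $\tau$, $1-\gamma$ and $n$ is not optimized. The lower bounds lose a factor $\varepsilon^{o(1)}$ and concern black-box regularizers. A particular regularizer can be easier, as Remark 3.1 shows. Part (i) of Theorem 2 does not cover methods with superpolynomially many regularizer calls.

## 5 Conclusion

For every strongly convex regularizer, an $\varepsilon$-stationary point of the Bellman-penalized objective can be found in a single loop with $O(\varepsilon^{-2}+\sqrt\lambda\,\varepsilon^{-3/2})$ follower updates. This improves the $\tilde O(\lambda\varepsilon^{-2})$ bound of [1, 2] without increasing the order of the number of gradient steps. Among polynomial-time black-box methods, the exponents of both the environment cost and the regularizer cost are optimal.
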